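\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\NTK}{\mathrm{NTK}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Branching Process, Phase Localization, and the Cost of Compressing Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At infinite width, the compositional kernel of a deep random network is also the kernel of one hidden layer with a ``compressed'' activation. We determine when this equivalence survives at polynomial width. Under a mild moment condition, it survives whenever the branching process dual to the activation is not deterministic. At every depth, the compositional kernel and the normalized neural tangent kernel are then reproduced within $\epsilon$ by one layer of $\epsilon^{-C}$ neurons, where $C$ depends only on the activation. The deterministic processes give the kernels $\langle x,z\rangle^k$, for which compression fails. For odd $k$ and inverse polynomial accuracy, we find the optimal width at every depth $L$, over all activations. Its logarithm is $2Q$ up to explicit error terms, where $Q$ is the least possible largest factor in a factorization of $k$ into $L$ integers. This gives a strict depth hierarchy for random networks: at any fixed depth, removing one layer can raise the width from $m$ to $\exp((\frac12+o(1))\log^2m)$.
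\end{abstract}

\section{Introduction}

A wide neural network with Gaussian weights computes a kernel, and each new layer composes that kernel with a function determined by the activation \citep{CS09,DFS16}. \cite{LT20} identified this function with the offspring generating function of a Galton-Watson process. They also asked whether a deep random network can be replaced by a shallow one with a newly designed activation. At infinite width it can: one takes the square roots of the Taylor coefficients of the deep kernel as the Hermite coefficients of the new activation. Together with the work of \cite{BB21} and \cite{SAD22}, this suggests that depth is dispensable in the kernel regime.

An identity between infinite-width limits does not say how many neurons are needed. In fact, the compressed activation just described has no polynomial rate of convergence, even for ReLU networks (Proposition~\ref{prop:plus}). In this paper we count the neurons, and answer the following questions.

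\noindent\textbf{Compression at polynomial cost.} For which activations can every depth be compressed into one layer of moderate width? Section~\ref{sec:compress} gives a dichotomy. If the offspring distribution is not a point mass, then $\epsilon^{-C}$ neurons achieve accuracy $\epsilon$, whatever the depth and the input dimension. This covers ReLU, GELU, Sigmoid and Swish. If it is a point mass at some $q\ge2$, the cost is exponential in a power of $1/\epsilon$.

\noindent\textbf{The role of the Hermite signs.} The kernel fixes only the absolute values of the Hermite coefficients. How should the remaining freedom be used? Section~\ref{sec:phase} describes this freedom by an angle, the phase, which is Fourier dual to the population size. An activation is cheap to sample when its phase is concentrated near $\pm\pi/2$. Adding independent populations averages their phases, so randomness in the branching process produces this concentration.

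\noindent\textbf{Depth and width: tradeoffs.} When compression fails, how much is each layer worth? Section~\ref{sec:hierarchy} finds the optimal width for the polynomial kernel of odd degree at every depth, with the sharp constant in the exponent. The lower bound holds for networks of finite width with arbitrary measurable activations. The answer depends on how the degree factors.

\subsection{Related Work}

The closest results are the infinite-width constructions of \cite{LT20} and \cite{SAD22}, both built on the dual activations of \cite{DFS16}. \cite{SAD22} note that the Hermite signs are free. They observe that fitting higher degrees demands rapidly growing width, and they mimic a deep ReLU kernel with a numerically fitted activation. They also show that some polynomial kernels, being indecomposable, are realized exactly only with one nonlinear layer. The prime case of Corollary~\ref{cor:hierarchy} is a quantitative, finite-width counterpart of that observation. Neither paper bounds the width needed for compression.

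Random features go back to \cite{RR07}, and \cite{PYK15} use trigonometric features to approximate polynomial kernels on the sphere. Other schemes leave the class of one-layer networks. \cite{KK12} and \cite{DFGS17} multiply many random linear forms or base features. \cite{AKK20} sketch the degree-$k$ kernel by a tree of depth $\log k$, and the upper bound in Theorem~\ref{thm:hierarchy} uses the same idea of repeated powering. \cite{ZHA21} sketch the deep ReLU tangent kernel layer by layer, in time polynomial in the depth. Depth separations for approximating a function with freely chosen weights \citep{ES16,Tel16} concern a different question, as does the model of \cite{Tia25}, whose inner layers are deterministic. In the setting of free weights, \cite{RT18} conjectured a cost $2^{\Theta(k^{1/L})}$ for multiplying $k$ numbers. We prove a law of the same shape for random weights, which does not imply their conjecture.

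We borrow three tools. The first is the transform of \cite{Bar61}, with the number-phase picture of the harmonic oscillator \citep{CN68}. The second is the extraction of a Bernoulli part from a lattice variable \citep{DM95}. The third is the fact that $\sqrt{k!}$ is a Stieltjes moment sequence \citep{Ber05}.

\section{Preliminary}

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\paragraph{Mehler's formula.}
Let $\phi$ be the standard Gaussian density and $h_k$ the orthonormal Hermite polynomials. They satisfy
\begin{align}\label{eq:hermite}
xh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1},\qquad |h_k(x)|\le e^{x^2/4},
\end{align}
where the inequality is due to \cite{Ind61}. Let $\tau=\sum_ka_kh_k\in L^2_\phi$, possibly complex valued, and let $g,g'$ be standard Gaussians with correlation $\rho$. Mehler's formula gives
\begin{align*}
G_\tau(\rho):=\EE\big[\tau(g)\overline{\tau(g')}\big]=\sum_{k\ge0}|a_k|^2\rho^k .
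\end{align*}
The same holds for vector-valued functions of several Gaussians, with $|a_k|^2$ replaced by the squared norm of the component of total degree $k$. By Cauchy-Schwarz, $|G_\tau-G_{\tilde\tau}|\le\|\tau-\tilde\tau\|(\|\tau\|+\|\tilde\tau\|)$.

\paragraph{Branching process.}
If $\EE\sigma(g)^2=1$, then $G_\sigma$ is the probability generating function (PGF) of an offspring variable $Y_\sigma$. The compositional kernel $K^{(L)}_\sigma$ is the $L$-fold composition of $G_\sigma$, that is, the PGF of the $L$-th generation size \citep{LT20}. The neural tangent kernel \citep{JGH18} is defined by $\NTK^{(0)}_\sigma(\rho)=K^{(0)}_\sigma(\rho)=\rho$ and
\begin{align}\label{eq:ntk}
\NTK^{(L)}_\sigma=K^{(L)}_\sigma+\NTK^{(L-1)}_\sigma\cdot G_\sigma'\big(K_\sigma^{(L-1)}\big).
\end{align}

\begin{assumption}[Regular activation]\label{asmp}
The activation $\sigma:\RR\to\RR$ is locally absolutely continuous, $\EE\sigma(g)^2=1$, and $\sigma,\sigma'\in L^p_\phi$ for some $p>2$.
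\end{assumption}

After normalization, this holds for every nonzero Lipschitz activation and every nonzero polynomial.

\paragraph{Multi-layer perceptrons.}
We use the architecture of \cite{LT20}, and in addition let each neuron carry a random label. The label may be a bias, or it may select the activation of that neuron.

\begin{definition}[Random network]\label{def:net}
A network of depth $L$ consists of widths $d_1,\dots,d_L$ and, for each layer, a law of labels and a measurable real function $\sigma_\ell(\cdot,\cdot)$. On an input $u^{(0)}\in\mathbb S^{d-1}$ it computes
\begin{align*}
x^{(\ell)}_i=\sigma_\ell\big(\langle w^{(\ell)}_i,u^{(\ell-1)}\rangle,\,b^{(\ell)}_i\big),\quad i\in[d_\ell],\qquad u^{(\ell)}=x^{(\ell)}/\|x^{(\ell)}\| .
\end{align*}
The weights $w_i^{(\ell)}$ are standard Gaussian vectors, and all weights and labels are independent. We set $u^{(\ell)}=e_1$ if $x^{(\ell)}=0$. The width of the network is $\max_{\ell\ge1}d_\ell$.
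\end{definition}

For two inputs, let $\rho_\ell$ be the inner product of their images $u^{(\ell)}$. Then $(\rho_\ell)$ is a Markov chain whose transitions do not depend on $d$.

\begin{definition}[Realization and optimal width]
A network of depth $L$ \emph{$\epsilon$-realizes} a PGF $K$ if $\EE|\rho_L-K(\rho_0)|\le\epsilon$ for every $\rho_0\in[-1,1]$. We write $m_L(K,\epsilon)$ for the least width of a network of depth between $1$ and $L$ that does so.
\end{definition}

\begin{remark}\label{rmk:norm}
For one layer, the normalization costs only a constant factor. Suppose $\widehat K=\langle x^{(1)},z^{(1)}\rangle/d_1$ satisfies $\EE|\widehat K-K(\rho_0)|\le\epsilon$ for all $\rho_0$. Put $B=\|x^{(1)}\|^2/d_1$ and $B'=\|z^{(1)}\|^2/d_1$. Since $\widehat K=\rho_1\sqrt{BB'}$, we have $|\rho_1-\widehat K|\le|B-1|+|B'-1|$. Hence the layer $3\epsilon$-realizes $K$.
\end{remark}

\section{Compressed Activations and Branching Process}\label{sec:compress}

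\subsection{Warm up: Positive coefficients}

Algorithm 2 of \cite{LT20} takes every Hermite coefficient to be nonnegative. This choice is unbiased, but it puts much of the $L^2_\phi$ mass of the activation far in the tail, where a polynomial number of Gaussian samples does not reach.

\begin{proposition}[Slow convergence]\label{prop:plus}
Let $\sum_k\alpha_k\rho^k$ be a PGF whose coefficients do not decay exponentially, and let $\tau=\sum_k\sqrt{\alpha_k}\,h_k$. For i.i.d.\ standard Gaussians $g_i$, the error $\EE|\frac1m\sum_{i\le m}\tau(g_i)^2-1|$ is not $O(m^{-c})$ for any $c>0$.
\end{proposition}

This applies to normalized ReLU at every depth $L\ge1$. Indeed, $G_\sigma$ is not analytic at $\rho=1$, and $K^{(L)}_\sigma$ dominates $2^{1-L}G_\sigma$ coefficientwise because $a_1^2=1/2$.

\subsection{Polynomial width and a dichotomy}

\begin{theorem}[Compression at polynomial cost]\label{thm:compress}
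Let $\sigma$ satisfy Assumption~\ref{asmp}, and suppose that $Y_\sigma$ is not deterministic. Let $K$ be either
\begin{itemize}
\item[(i)] $F\circ G_\sigma$ for an arbitrary PGF $F$, for instance $K^{(L)}_\sigma$ with $L\ge1$; or
\item[(ii)] $\NTK^{(L)}_\sigma/\NTK^{(L)}_\sigma(1)$ with $L\ge1$.
\end{itemize}
There is a constant $C$, depending only on $\sigma$, with the following property. For every $\epsilon\in(0,1/2]$ there are an activation $\tau:\RR\to\RR$ and a finitely supported random bias $b$ such that
\begin{align}\label{eq:compress}
\sup_x|\tau(x)|\le\epsilon^{-C},\qquad \sup_{\rho\in[-1,1]}\big|\EE[\tau(g+b)\tau(g'+b)]-K(\rho)\big|\le\epsilon .
\end{align}
Moreover, $m_1(K,\epsilon)\le\epsilon^{-C}$.
\end{theorem}

We comment on three points. First, the features $\tau(\langle w,x\rangle+b)$ are bounded, so Hoeffding's inequality applies. For any $n$ unit vectors in any dimension, $2\epsilon^{-4C-2}\log(2n^2/\delta)$ features give every entry of the kernel matrix within $2\epsilon$, with probability $1-\delta$.

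Second, only the first layer matters in (i), and the later layers may be arbitrary. The choice $\sigma(x)=\sqrt{1-\alpha}+\sqrt\alpha\,x$ with $\alpha\in(0,1)$ covers all kernels $F(1-\alpha+\alpha\rho)$. These include the inhomogeneous polynomial kernels of every degree.

Third, the theorem bounds the number of neurons. We have not optimized $C$, and we do not bound the cost of computing $\tau$.

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Let $\sigma$ satisfy Assumption~\ref{asmp}, and put $m(\epsilon)=\sup_{L\ge1}m_1(K^{(L)}_\sigma,\epsilon)$.
\begin{itemize}
\item[(i)] If $\sigma=\pm h_q$ for some $q\ge2$, then $m(\epsilon)\ge\exp(c\,\epsilon^{-2/5})$ for all small $\epsilon$.
\item[(ii)] Otherwise, $m(\epsilon)\le\epsilon^{-C}$ for all $\epsilon\le1/2$.
\end{itemize}
The constants depend only on $\sigma$.
\end{corollary}

The limits of compositional kernels change phase when the mean of $Y_\sigma$ crosses one. Compressibility does not see this transition, and depends only on whether the variance of $Y_\sigma$ vanishes.

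\subsection{Kernels to activations: Degree and phase}\label{sec:phase}

The proof of Theorem~\ref{thm:compress} rests on the three lemmas below.

\begin{definition}[Degree and phase]
For $\psi\in\ell^2(\ZZ)$ let $\hat\psi(\theta)=\sum_k\psi_ke^{ik\theta}$. The \emph{degree law} of $\psi$ is the measure $k\mapsto|\psi_k|^2$ on $\ZZ$. Its \emph{phase law} is the measure $|\hat\psi(\theta)|^2d\theta/2\pi$ on the circle. Both have mass $\|\psi\|^2$. For a random $\psi$, these terms refer to the expected measures.
\end{definition}

For $\lambda>0$, let $w_\lambda(k)=(e^{-\lambda}\lambda^k/k!)^{1/2}$ for $k\ge0$, and $w_\lambda(k)=0$ for $k<0$. Note that $\int_0^\infty w_\lambda(k)^2d\lambda=1$ for $k\ge0$. For $\tau=\sum_ka_kh_k$, the \emph{Husimi measure} of $\tau$ is the following measure on $\mathbb C$, of mass $\|\tau\|^2$:
\begin{align}\label{eq:husimi}
\mathcal H_\tau(dz)=\Big|\sum_ka_kw_\lambda(k)e^{ik\theta}\Big|^2\,d\lambda\,\frac{d\theta}{2\pi},\qquad z=\sqrt\lambda\,e^{i\theta}.
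\end{align}
Part (i) of the first lemma is classical. It says that degree $\lambda$ and phase $\theta$ correspond to the location $x\approx2\sqrt\lambda\cos\theta$ on the real line.

\begin{lemma}[Location from degree and phase]\label{lem:husimi}
(i) The image of $\mathcal H_\tau$ under $z\mapsto2\Re z$ has density $(|\tau|^2\phi)*\phi$. (ii) For all $\lambda$ and $\theta$, $|\hat w_\lambda(\theta)|\le(\lambda+2)e^{-\lambda\sin^2\theta/2}$.
\end{lemma}

Let $\mathcal K(M)$ be the convex hull of the kernels $G_\tau$ with $\tau$ real and $\sup|\tau|\le M$.

\begin{lemma}[Localized phase gives bounded activations]\label{lem:local}
Let $A,r\ge1$ and $r\le\kappa\le e^{r/3}$. Let $\psi$ be a random vector with $\|\psi\|\le1$. Let $\eta$ be the mass of its degree law outside $[0,\kappa]$ plus the mass of its phase law on $\{\kappa\cos^2\theta>Ar\}$. Then $\sum_{k\ge0}\EE|\psi_k|^2\rho^k$ is within $C(\sqrt\eta+e^{-r/2})$ of $\mathcal K(e^{18Ar})$, uniformly on $[-1,1]$. The constant $C$ is absolute.
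\end{lemma}

\begin{lemma}[Adding degrees averages phases]\label{lem:add}
Let $\psi^1,\dots,\psi^n$ be unit vectors. Let $Y_1,\dots,Y_n$ be independent with their degree laws, and let $\theta_1,\dots,\theta_n$ be independent with their phase laws. Fix $\nu\in\{1,2\}$ and weights $p_j\ge0$, not all zero, and put
\begin{align*}
\vartheta=\frac1\nu\arg\sum_jp_je^{i\nu\theta_j}.
\end{align*}
There is a random unit vector whose degree law is the law of $\sum_jY_j$, and whose phase law agrees modulo $2\pi/\nu$ with the law of $\vartheta$.
\end{lemma}

The construction has three steps. We first draw the size $N$ of the next-to-last generation. The last generation is then a sum of $N$ copies of $Y_\sigma$, and the depth plays no further role. Next, Lemma~\ref{lem:add} represents a sum of size about $\kappa$ by a vector whose phase is known to precision about $\kappa^{-1/2}$. Finally, Lemma~\ref{lem:local} uses this vector as the Hermite coefficients of a neuron. If $Y_\sigma$ is deterministic, every phase is uniform and the second step fails.

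\section{Depth and Width of Compositions: Tradeoffs}\label{sec:hierarchy}

We now turn to the kernels $\rho^k$ of the deterministic branching processes. Define
\begin{align*}
Q_L(k)=\min\big\{\max_\ell q_\ell\ :\ q_1\cdots q_L=k,\ q_\ell\in\ZZ^{\ge1}\big\}\ \ge\ k^{1/L}.
\end{align*}

\begin{theorem}[Optimal width at every depth]\label{thm:hierarchy}
There is an absolute constant $C$ such that for every odd $k\ge3$, every $L\ge1$ and every $0<\epsilon\le k^{-20}$, with $Q=Q_L(k)$,
\begin{align*}
2Q-C\sqrt Q\log(2Q)\ \le\ \log m_L(\rho^k,\epsilon)\ \le\ 2Q+C\sqrt{Q\log(1/\epsilon)}+C\log(1/\epsilon).
\end{align*}
\end{theorem}

\begin{corollary}[Depth hierarchy]\label{cor:hierarchy}
Write $m_L=m_L(\rho^k,k^{-20})$.
\begin{itemize}
\item[(i)] Fix $L\ge2$ and let $k=q^L$ with $q\to\infty$ prime. Then $\log m_L\sim2q$ and $\log m_{L-1}\sim2q^2$.
\item[(ii)] If $k$ is a power of $3$, then depth of order $\log k/\log\log k$ is necessary and sufficient for width $k^{O(1)}$. One layer needs width $e^{(2+o(1))k}$.
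\item[(iii)] If $k\to\infty$ is prime, then $\log m_L\sim2k$ uniformly in $L$.
\end{itemize}
\end{corollary}

Thus every additional layer makes some kernel superpolynomially cheaper, although one layer realizes all of them at infinite width. In (i), the accuracy required is only inverse polylogarithmic in the width. In (ii), compressing a cubic network costs a width doubly exponential in its depth.

The difficulty in the lower bound is that a finite network need not resemble a composition of dual kernels. Its activations need not be integrable, and its inner layers need not concentrate. We use a form of the duality that is exact at finite width, followed by a rigidity statement and a bound for a single layer.

\begin{lemma}[Duality at finite width]\label{lem:duality}
In any network, and for any $\ell'\le\ell$, the function $F_{\ell',\ell}(s)=\EE[\rho_\ell\mid\rho_{\ell'}=s]$ is a PGF.
\end{lemma}

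We call the law with PGF $F_{\ell-1,\ell}$ the \emph{offspring law of layer $\ell$}.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $k$ be odd and larger than an absolute constant. Suppose a network of depth $L$ $k^{-20}$-realizes $\rho^k$. Then $k=q_1\cdots q_L$ for positive integers $q_\ell$ such that the offspring law of layer $\ell$ gives $q_\ell$ mass at least $1-Ck^{-3}$.
\end{lemma}

\begin{lemma}[Cost of a nearly deterministic layer]\label{lem:layer}
There are absolute constants $c_0,C$ with the following property. If the offspring law of a layer of width $m$ gives mass at least $1-c_0/\sqrt q$ to some $q\ge1$, then $\log m\ge2q-C\sqrt q\log(2q)$.
\end{lemma}

\begin{remark}
The lower bound also applies to the simulation of Gaussian processes. Add a standard Gaussian readout $f=\langle w,u^{(L)}\rangle$, so that $\EE\cos(\sqrt j\,(f(x)-f(z)))=\EE e^{j(\rho_L-1)}$. Suppose the two-point laws of $f$ are within $\delta$, in bounded Lipschitz distance, of those of the centered Gaussian process with covariance $K$. Taking $j=1,2$ gives $\EE(e^{\rho_L-1}-e^{K(\rho_0)-1})^2\le C\delta$. Hence the network $C\sqrt\delta$-realizes $K$.
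\end{remark}

The exponent $20$ is not optimized, and $k$ is taken odd only to control the sign of $\rho_\ell$. The lower bound concerns the networks of Definition~\ref{def:net}. It does not cover trained weights, skip connections or multiplicative gates.

\appendix
\section{Proofs}

\subsection{Proofs in Section~\ref{sec:compress}}

\begin{proof}[Proof of Proposition~\ref{prop:plus}]
Let $X$ have density $\tau^2\phi$, and let $T_m=\sqrt{2\log(2m)}$, so that $\PP(|g|>T_m)\le1/(2m)$. With probability at least $1/2$, all $|g_i|$ are at most $T_m$. Given this event, the empirical average has mean at most $1-\PP(|X|>T_m)+1/m$. So the error is at least $\frac12(\PP(|X|>T_m)-1/m)$. A polynomial rate would therefore force $\EE e^{\delta X^2}<\infty$ for some $\delta>0$.

By \eqref{eq:hermite}, the Hermite coefficients of $x^p\tau$ dominate those of $\sqrt{\alpha_k}\,x^ph_k$, which are nonnegative. Summing over $p$ and using Jensen's inequality,
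\[
\EE e^{\delta X^2}\ge\alpha_k\int e^{\delta x^2}h_k^2\,\phi\ge\alpha_ke^{\delta(2k+1)} .
\]
Then $\alpha_k$ would decay exponentially, a contradiction.
\end{proof}

\subsubsection{Degree and phase}

\begin{proof}[Proof of Lemma~\ref{lem:husimi}]
(i) By the generating function of the Hermite polynomials,
\[
\mathcal B_\tau(z):=\sum_k\frac{a_kz^k}{\sqrt{k!}}=\int\tau(x)e^{xz-z^2/2}\phi(x)\,dx .
\]
The Lebesgue density of $\mathcal H_\tau$ at $z=\xi+iy$ is
\[
\frac1\pi|\mathcal B_\tau(z)|^2e^{-|z|^2}=\frac1\pi e^{-2\xi^2}\Big|\int\tau(x)e^{x\xi}\phi(x)e^{ixy}dx\Big|^2 .
\]
By Plancherel's theorem, its integral over $y$ is $2e^{-2\xi^2}\int|\tau|^2e^{2x\xi}\phi^2\,dx$. This equals $2\int|\tau(x)|^2\phi(x)\phi(2\xi-x)\,dx$, as claimed.

(ii) The logarithm of a standard exponential variable is infinitely divisible, being a reflected Gumbel variable. So the exponential variable is distributed as $VV'$ with $V,V'$ positive and i.i.d., and $\EE V^k=\sqrt{k!}$. For $z=\sqrt\lambda e^{i\theta}$ and $x=|\Re z|$ it follows that
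\[
e^{\lambda/2}|\hat w_\lambda(\theta)|=\Big|\sum_k\frac{z^k}{\sqrt{k!}}\Big|=|\EE e^{zV}|\le\EE e^{xV}=\sum_k\frac{x^k}{\sqrt{k!}} .
\]
Since $\sum_k\frac1{(k+1)(k+2)}=1$, Cauchy-Schwarz bounds the square of the last sum by
\[
\sum_k(k+1)(k+2)\frac{x^{2k}}{k!}\le(x^2+2)^2e^{x^2}.
\]
Now use $x^2=\lambda\cos^2\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\psi'=\psi\one_{[0,\kappa]}$ and $\tau=\sum_k\psi'_kh_k$. The density in \eqref{eq:husimi} is $|\widehat{\psi'w_\lambda}(\theta)|^2$. We bound its mass on $\{\sqrt\lambda|\cos\theta|>4\sqrt{Ar}\}$.

For $k\le\kappa$, we have $\int_{4\kappa}^\infty w_\lambda(k)^2d\lambda\le2^{k+1}e^{-2\kappa}\le2e^{-r}$. So the region $\lambda>4\kappa$ has mass at most $2e^{-r}$.

For $\lambda\le4\kappa$, write $\psi'=\psi^{\rm g}+\psi^{\rm b}$, where $\hat\psi^{\rm g}=\hat\psi\,\one\{\kappa\cos^2\theta\le Ar\}$. Then
\[
\EE\int_0^\infty\|\psi^{\rm b}w_\lambda\|^2d\lambda\le\EE\|\psi^{\rm b}\|^2\le2\eta .
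\]
Suppose $\sqrt\lambda|\cos\theta|>4\sqrt{Ar}$ and $\theta'$ is in the support of $\hat\psi^{\rm g}$. Then
\[
\sqrt\lambda\,|\sin(\theta-\theta')|\ge\sqrt\lambda\,(|\cos\theta|-|\cos\theta'|)\ge2\sqrt{Ar}.
\]
By Lemma~\ref{lem:husimi}(ii), $|\widehat{\psi^{\rm g}w_\lambda}(\theta)|=|\hat\psi^{\rm g}*\hat w_\lambda(\theta)|\le(4\kappa+2)e^{-2r}$. This part contributes at most $C\kappa^3e^{-4r}\le Ce^{-r}$.

Altogether, $\EE\,\mathcal H_\tau(|\Re z|>4\sqrt{Ar})\le C(\eta+e^{-r})$. Put $T=8\sqrt{Ar}$. Adding a Gaussian to a point outside $[-T,T]$ leaves it outside with probability at least $1/2$. So Lemma~\ref{lem:husimi}(i) gives
\[
\EE\int_{|x|>T}|\tau|^2\phi\le C(\eta+e^{-r}).
\]
Let $\tilde\tau=\tau\one_{[-T,T]}$. Then $\EE G_{\tilde\tau}$ is within $C(\sqrt\eta+e^{-r/2})$ of the target. By \eqref{eq:hermite}, $\sqrt2|\tilde\tau|\le\sqrt{2(\kappa+1)}\,e^{16Ar}\le e^{18Ar}$. Finally, $G_{\tilde\tau}$ is the average of the kernels of $\sqrt2\Re\tilde\tau$ and $\sqrt2\operatorname{Im}\tilde\tau$. Hence $\EE G_{\tilde\tau}$ lies in the closure of $\mathcal K(e^{18Ar})$ in $C[-1,1]$.
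\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
Integrals over angles are with respect to normalized Lebesgue measure. For $\omega=(0,\omega_2,\dots,\omega_n)$ put $\Psi_\omega(\theta)=\prod_j\hat\psi^j(\theta+\omega_j)$. Then $\int\|\Psi_\omega\|^2d\omega=1$. The $k$-th Fourier coefficient of $\Psi_\omega$ is, as an $L^2$ function of $\omega$,
\[
\sum_{k_1+\dots+k_n=k}\ \prod_j\psi^j_{k_j}e^{ik_j\omega_j}.
\]
The frequencies $(k_2,\dots,k_n)$ in this sum are distinct. So its mean square over $\omega$ is $\PP(\sum_jY_j=k)$.

Draw $\omega$ with density $\|\Psi_\omega\|^2$. Let $a(\omega)=\nu^{-1}\arg\sum_jp_je^{i\nu\omega_j}$, which is defined almost everywhere. Define $\psi$ by $\hat\psi(\theta)=\Psi_\omega(\theta-a(\omega))/\|\Psi_\omega\|$. A rotation does not change the moduli of Fourier coefficients, so the degree law of $\psi$ is that of $\sum_jY_j$.

Given $\omega$, draw $\theta'$ with density $|\hat\psi|^2$, and put $\theta=\theta'-a(\omega)$. The pair $(\omega,\theta)$ has density $|\Psi_\omega(\theta)|^2$, so $(\theta+\omega_j)_j$ is distributed as $(\theta_j)_j$. At this point, $\vartheta=\theta+a(\omega)=\theta'$ modulo $2\pi/\nu$.
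\end{proof}

\subsubsection{Large degrees and binomial laws}

Fix $A,r\ge1$. For a PGF $K$, let $\Delta(K)$ be its uniform distance on $[-1,1]$ from $\mathcal K(e^{18Ar})$. We use the same notation for the corresponding law. The function $\Delta$ is convex, continuous and at most $1$. Hence $\Delta$ of a mixture is at most the average of $\Delta$ over its components.

Large degrees are handled by trigonometric features. Use $\sqrt2\cos(\sqrt kx)$ for even $k$ and $\sqrt2\sin(\sqrt kx)$ for odd $k$. The kernel is $e^{-k(1-\rho)}+(-1)^ke^{-k(1+\rho)}$, which has the parity of $\rho^k$. Since $0\le e^{-y}-(1-y/k)^k\le y^2e^{-y}/k$ for $0\le y\le k$, we obtain
\begin{align}\label{eq:cos}
\Delta(\rho^k)\le\min(1,2/k).
\end{align}

\begin{lemma}[Binomial laws]\label{lem:binom}
Let $J\sim\mathrm{Binomial}(n,1/2)$, let $s\ge2$ be even, let $t\ge0$ be an integer, and put $\kappa=t+sn$. If $n\ge600r$ and $\kappa\le\min(An/36,\,e^{r/3})$, then the law of $t+sJ$ has $\Delta\le Ce^{-r/4}$.
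\end{lemma}

\begin{proof}
\textbf{Phase.} The vector $(\psi_0,\psi_1)=(1,1)/\sqrt2$ has phase density $1+\cos\theta$, under which $\EE e^{i\theta}=1/2$. Take $n$ independent copies. By Hoeffding's inequality, $\sum_j\cos\theta_j\ge n/4$ and $|\sum_j\sin\theta_j|\le\sqrt{2nr}$ with probability at least $1-3e^{-r}$. Put $\theta_0=6\sqrt{r/n}\le1$. Lemma~\ref{lem:add} with $\nu=1$ gives a random unit vector $\psi$ with the degree law of $J$, and with phase mass at most $3e^{-r}$ outside $[-\theta_0,\theta_0]$. Define
\[
f(u)=\int_{-\theta_0}^{\theta_0}\hat\psi(\theta)e^{-iu\theta}\frac{d\theta}{2\pi},\qquad p=s/2,\qquad \chi_{t+2l}=(-1)^lp^{-1/2}f(l/p)\quad(l\in\ZZ),
\]
and let $\chi$ vanish off $t+2\ZZ$. The sequence $p^{-1/2}f(l/p)$ has Fourier series $\sqrt p\,\hat\psi(p\theta)\one\{|\theta|\le\theta_0/p\}$. So $\|\chi\|\le1$, and $\hat\chi$ is supported where $2\theta+\pi$ is within $\theta_0$ of $2\pi\ZZ$. On this support, $\kappa\cos^2\theta\le\kappa\theta_0^2\le Ar$.

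\textbf{Degree.} For $a\in[0,1)$ let $\mu_a=\sum_{j\in\ZZ}|f(j+a)|^2\delta_{j+a}$. Let $\bar\mu$ be the average of $\EE\mu_a$ over $a=0,1/p,\dots,(p-1)/p$. The degree law of $\chi$ is the image of $\bar\mu$ under $u\mapsto t+su$.

The function $|f|^2$ is integrable, with spectrum in $[-2,2]$. By Poisson summation, the Fourier transform of $\mu_a$ on $[-2,2]$ does not depend on $a$. Let $\gamma$ be the $\mathcal N(0,n)$ density. Take a fixed smooth cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Applying it to $\hat\gamma$ splits $\gamma=\gamma_1+\gamma_2$, with $(\mu_a-\mu_0)*\gamma_1=0$ and
\[
\|\gamma_2\|_{L^1}\le C(\|\hat\gamma_2\|_{L^2}+\|\hat\gamma_2'\|_{L^2})\le Ce^{-n/4}.
\]
Also $\EE\sum_j|f(j)-\psi_j|^2\le3e^{-r}$, so $\EE\mu_0$ is within $Ce^{-r/2}$ of the law of $J$ in total variation. Therefore
\begin{align}\label{eq:tv}
\|\bar\mu*\gamma-\mathrm{Law}(J)*\gamma\|_{L^1}\le Ce^{-r/2}.
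\end{align}
Let $U=[n/8,7n/8]$. Both $J$ and $J+\sqrt n\,g$ leave $U$ with probability at most $2e^{-r}$. Hence $\bar\mu(U^c)\le2(\bar\mu*\gamma)(U^c)\le Ce^{-r/2}$. So Lemma~\ref{lem:local} applies to $\chi$ with $\eta\le Ce^{-r/2}$.

\textbf{Kernel.} For $v\ge0$, the function $y\mapsto e^{-nv^2/2-vy}\one\{y\ge0\}$ takes values in $[0,1]$. Its convolution with $\gamma$ is $e^{-vu}\Phi((u-nv)/\sqrt n)$, where $\Phi$ is the Gaussian distribution function. For $u\in U$, this differs from $e^{-vu}$ by at most $e^{-u^2/(8n)}\le e^{-r}$, as one sees by treating $nv\ge u/2$ and $nv<u/2$ separately. Testing \eqref{eq:tv} against this function gives
\[
\Big|\int_Ue^{-vu}d\bar\mu(u)-\EE e^{-vJ}\Big|\le Ce^{-r/2}.
\]
Take $e^{-v}=|\rho|^s$ and multiply by $\rho^t$. This shows that $\sum_{k\ge0}\EE|\chi_k|^2\rho^k$ is within $Ce^{-r/2}$ of $\EE\rho^{t+sJ}$ on $[-1,1]$, the case $\rho=0$ following by continuity.
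\end{proof}

\subsubsection{Compression}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
Constants may depend on $\sigma$. Let $\mu=G_\sigma'(1)=\EE\sigma'(g)^2\in(0,\infty)$. A kernel in (i) is a mixture of the powers $G_\sigma^N$, $N\ge0$. By induction on \eqref{eq:ntk}, a kernel in (ii) is a mixture of the kernels $G_\sigma^N$ and $G_\sigma^N\cdot\rho\cdot G_\sigma'/\mu$. The factors $\rho$ and $G_\sigma'/\mu$ are dual to the activations $x$ and $\sigma'/\sqrt\mu$.

So consider a sum $S=\sum_jY_j$ of independent variables. For $j\le N$, $Y_j$ is dual to $\sigma_j=\sigma$. There may be two further terms, dual to $\sigma_{N+1}=x$ and $\sigma_{N+2}=\sigma'/\sqrt\mu$. We claim that there are $A$ and $r_0$, depending only on $\sigma$, such that
\begin{align}\label{eq:claim}
\Delta(\mathrm{Law}(S))\le Ce^{-r/4}\qquad\text{for all }N\ge0,\ r\ge r_0 .
\end{align}
Put $D=e^{r/4}$. The sum $S$ dominates a $\mathrm{Binomial}(N,\PP(Y_\sigma\ge1))$ variable. If $N\ge D$, then \eqref{eq:cos} bounds the left side of \eqref{eq:claim} by $\EE\min(1,2/S)\le C/D$. From now on, assume $N<D$.

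\textbf{Radii and angles.} Let $z_j=\sqrt{\lambda_j}e^{i\theta_j}$ be independent with laws $\mathcal H_{\sigma_j}$, and put $\xi_j=\Re z_j$. Let $\psi^j$ be the sequence of Hermite coefficients of $\sigma_j$, multiplied by $w_{\lambda_j}$ and normalized. Given $\boldsymbol\lambda=(\lambda_j)_j$, the $\theta_j$ are independent with the phase laws of the $\psi^j$.

Given $\boldsymbol\lambda$, draw the $Y_j$ independently from the degree laws of the $\psi^j$. By \eqref{eq:husimi}, each $Y_j$ has the required marginal law, and given $Y_j$ the variable $\lambda_j$ is $\mathrm{Gamma}(Y_j+1)$. Let $\alpha_{\boldsymbol\lambda}$ be the conditional law of $S$. It suffices to bound $\EE\Delta(\alpha_{\boldsymbol\lambda})$.

Put $\Lambda=\sum_j\lambda_j$ and $\kappa=2\Lambda+2r$. Given the $Y_j$, we have $\EE e^{-\Lambda}\le2^{-S}$ and $\EE e^{\Lambda/2}\le2^{S+N+2}$. Markov's inequality yields
\begin{align}\label{eq:gamma}
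\PP(S>\kappa)\le e^{-r},\qquad\PP\big(\Lambda>2(S+N+2)+2r\big)\le e^{-r}.
\end{align}

If $\tau\in L^{p'}_\phi$ for some $p'>2$, then $\int e^{\delta(\Re z)^2}d\mathcal H_\tau<\infty$ for small $\delta>0$, by H\"older's inequality and Lemma~\ref{lem:husimi}(i). This applies to every $\sigma_j$. It also applies to $x\sigma-\sigma'=\sum_k\sqrt{k+1}\,a_kh_{k+1}$. The transform $\mathcal B$ of this function is $z\mathcal B_\sigma(z)$, so its Husimi measure is $\lambda\mathcal H_\sigma$. Thus, for some $\delta>0$,
\[
\EE e^{\delta\xi_j^2}\le C\ \text{ for all }j,\qquad\EE\big[\lambda_je^{\delta\xi_j^2}\big]\le C\ \text{ for }j\le N .
\]
Let $I$ consist of the indices $j\le N$ with $\lambda_j>N/r$, together with the indices $j>N$. Put $\Lambda_I=\sum_{j\in I}\lambda_j$ and $\Xi=\sum_{j\in I}\xi_j^2$. For $N\ge1$, use $\one\{\lambda_j>N/r\}\le r\lambda_j/N$, and $e^y\le1+2y$ on $[0,1]$. These give
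\[
\EE e^{\delta\Xi}\le C(1+Cr/N)^N\le Ce^{Cr},\qquad\EE e^{(r/N)(\Lambda-\Lambda_I)}\le(1+Cr/N)^N\le e^{Cr}.
\]
Hence there is a constant $C_1$ such that
\begin{align}\label{eq:heavy}
\PP(\Xi>C_1r)\le e^{-r},\qquad\PP(\Lambda-\Lambda_I>C_1N)\le e^{-r}.
\end{align}
Both bounds also hold for $N=0$, when $\Lambda=\Lambda_I$ and $\EE e^{\delta\Xi}\le C$.

We split $\EE\Delta(\alpha_{\boldsymbol\lambda})$ into four cases according to $\boldsymbol\lambda$. We take $A\ge\max(4,16C_1)$, and enlarge it in the last case.

\textbf{Case 1: $\Lambda>8D$.} By \eqref{eq:gamma}, for large $r$ we have $S\ge2D$, except on an event of probability $e^{-r}$. By \eqref{eq:cos}, this case contributes at most $1/D+e^{-r}$.

In the remaining cases $\Lambda\le8D$, so that $r\le\kappa\le18D\le e^{r/3}$ for large $r$.

\textbf{Case 2: $\kappa\le Ar$.} Apply Lemma~\ref{lem:local} to the vector $\sqrt{\alpha_{\boldsymbol\lambda}}$. The phase condition is void, so $\eta=\PP(S>\kappa\mid\boldsymbol\lambda)$. By Jensen's inequality and \eqref{eq:gamma}, this case contributes at most $Ce^{-r/2}$.

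In the remaining cases $\kappa>Ar\ge4r$, so that $\kappa\le4\Lambda$.

\textbf{Case 3: $\Lambda\ge2C_1N$.} Here the large families determine the phase. By \eqref{eq:heavy}, at a cost of $e^{-r}$ we may assume $\Lambda_I\ge\Lambda/2\ge\kappa/8$. Apply Lemma~\ref{lem:add} with $\nu=2$ and $p_j=\lambda_j\one\{j\in I\}$, so that $2\vartheta=\arg\sum_{j\in I}z_j^2$. This sum has real part $2\Xi-\Lambda_I$ and modulus at most $\Lambda_I$. If $2\Xi<\Lambda_I$, then $\cos2\vartheta\le2\Xi/\Lambda_I-1$, that is, $\Lambda_I\cos^2\vartheta\le\Xi$. Otherwise $\Lambda_I\cos^2\vartheta\le2\Xi$ trivially. In either event $\kappa\cos^2\vartheta\le16\Xi$. So Lemma~\ref{lem:local} applies with
\[
\eta\le\PP(S>\kappa\mid\boldsymbol\lambda)+\PP(\Xi>C_1r\mid\boldsymbol\lambda),
\]
and this case contributes at most $Ce^{-r/2}$.

\textbf{Case 4: $\Lambda<2C_1N$.} Here $Ar<\kappa\le8C_1N$, so the case is empty unless $N>Ar/(8C_1)$. Since $Y_\sigma$ is not deterministic, it has two atoms $k_0<k_1$. Put $s=2(k_1-k_0)$. Group the indices $j\le N$ into $\lfloor N/2\rfloor$ pairs. With probability $c>0$, both $\lambda_j$ in a given pair lie in $[1,2]$. In that event, the conditional law of the sum of the pair gives each of $2k_0$ and $2k_1$ mass at least a constant $c'>0$. It is then a mixture, with weight $2c'$, of the uniform law on $\{2k_0,2k_1\}$ and another law.

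Reveal which pairs use the uniform component, and reveal the sum of all other terms. Then $\alpha_{\boldsymbol\lambda}$ becomes a mixture of laws of $t+sJ$, with $J\sim\mathrm{Binomial}(n,1/2)$ and $t\ge0$. Unconditionally, $n$ is $\mathrm{Binomial}(\lfloor N/2\rfloor,2cc')$. Thus $\PP(n<c_1N)\le e^{-c_1N}$ for some $c_1>0$ and all $N\ge2$. Also $t\le S$, so $\PP(t>\kappa)\le e^{-r}$.

The constants $c_1$, $C_1$ and $s$ do not depend on $A$. Choose
\[
A\ge\max\big(4800\,C_1/c_1,\ 36(8C_1/c_1+s)\big).
\]
Outside an event of probability $2e^{-r}$, we then have $n\ge c_1N\ge600r$ and $t+sn\le An/36$. We also have $t+sn\le(18+s)D\le e^{r/3}$ for large $r$. By Lemma~\ref{lem:binom}, this case contributes at most $Ce^{-r/4}$. This proves \eqref{eq:claim}.

\textbf{The network.} By convexity, $\Delta(K)\le Ce^{-r/4}$. Choose $r=O(\log(1/\epsilon))$ so that $\Delta(K)<\epsilon/2$. We obtain finitely many activations $\tau_j$, bounded by $M=e^{18Ar}\le\epsilon^{-C}$, and probabilities $\pi_j$, such that $|\sum_j\pi_jG_{\tau_j}-K|\le\epsilon/2$.

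Define $\tau(x+2Rj)=\tau_j(x)$ for $|x|<R$, and $\tau=0$ elsewhere. Let $b=2Rj$ with probability $\pi_j$. This changes the kernel by at most $4M^2\PP(|g|\ge R)$, so \eqref{eq:compress} holds for large $R$. With $m\ge M^4/\epsilon^2$ neurons, $\EE|\widehat K-K|\le2\epsilon$. Remark~\ref{rmk:norm}, after rescaling $\epsilon$, gives the bound on $m_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
The variable $Y_\sigma$ is deterministic exactly when $\sigma=\pm h_q$. For $q\le1$, the kernel does not depend on $L$, and $\sigma$ itself realizes it with $C/\epsilon^2$ neurons. Together with Theorem~\ref{thm:compress}, this proves (ii).

For (i), $K^{(L)}_\sigma(\rho)=\rho^k$ with $k=q^L$. Suppose one layer $\epsilon$-realizes this kernel, and let $Y$ have its offspring law. With $s=e^{-1/k}$, expanding the square gives $\EE(s^Y-s^k)^2\le3\epsilon$. Since $|s^j-s^k|\ge c/k$ for integers $j\ne k$, we get $\PP(Y\ne k)\le Ck^2\epsilon$. So Lemma~\ref{lem:layer} applies whenever $k\le c\epsilon^{-2/5}$. Take the largest such power of $q$.
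\end{proof}

\subsection{Proofs in Section~\ref{sec:hierarchy}}

All constants in this subsection are absolute. In particular, none depends on the depth.

\subsubsection{Rigidity}

\begin{proof}[Proof of Lemma~\ref{lem:duality}]
The case $\ell'=\ell$ is trivial. Otherwise, given $\rho_{\ell'}=s$, the pre-activations of layer $\ell'+1$ at the two inputs are standard Gaussian vectors $g,g'$ with correlation $s$. We can write $u^{(\ell)}=u(g,\zeta)$, where $\zeta$ collects the remaining weights and labels, which are independent of $(g,g')$. Let $\Pi_j$ project onto Hermite degree $j$ in $g$. Mehler's formula gives $F_{\ell',\ell}(s)=\sum_js^j\,\EE\|\Pi_ju\|^2$. The coefficients sum to $\EE\|u\|^2=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Put $\epsilon=k^{-20}$ and $\eta=k^{-6}$. Write $\PP_a$ and $\EE_a$ for the chain started at $\rho_0=e^{-a/k}$. Since the chain does not depend on the input dimension, we may feed the network inputs of any dimension. We first show that for each $\ell$ there is $\beta_\ell\in[c/k,3]$ with
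\begin{align}\label{eq:power}
\EE_a|\rho_\ell-e^{-a\beta_\ell}|\le C\eta,\qquad a=1,2 .
\end{align}
We may take $\beta_0=1/k$ and $\beta_L=1$. Fix $0<\ell<L$ and let $H=F_{\ell,L}$.

\textbf{Concentration.} By Jensen's inequality, $\EE|H(\rho_\ell)-\rho_0^k|\le\epsilon$ for every $\rho_0$. Taking $\rho_0=-1$ and using that $k$ is odd, we see that the even coefficients of $H$ sum to at most $\epsilon$. So $H\le\epsilon$ on $[-1,0]$. On $[0,1]$, $H$ is strictly increasing and $H(s)\le\epsilon+s$.

Define $f:[0,5]\to[0,6]$ by $H(e^{-f(a)})=e^{-a}$. Laplace transforms are log-convex, so $t\mapsto-\log H(e^{-t})$ is concave and increasing. Its inverse $f$ is therefore convex and increasing, with $f(0)=0$. Markov's inequality gives, for $a\in[1,4]$,
\begin{align}\label{eq:window}
\PP_a\big(e^{-f(a+\eta)}\le\rho_\ell\le e^{-f(a-\eta)}\big)\ge1-C\epsilon/\eta .
\end{align}

\textbf{The function $f$ is almost linear.} Let $n=1/\eta$. Take orthonormal vectors $e_0,\dots,e_n$, and the inputs $e_0$ and $y_i=e^{-2/k}e_0+\sqrt{1-e^{-4/k}}\,e_i$ for $i\in[n]$. The pairs $(e_0,y_i)$ have $a=2$, and the pairs $(y_i,y_j)$ have $a=4$. Since $Cn^2\epsilon/\eta=Ck^{-2}<1$, some realization of the network satisfies the event in \eqref{eq:window} for all these pairs. Cauchy-Schwarz against $u^{(\ell)}(e_0)$ then gives
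\[
e^{-2f(2+\eta)}\le\Big\|\frac1n\sum_iu^{(\ell)}(y_i)\Big\|^2\le\eta+(1-\eta)e^{-f(4-\eta)} .
\]
So $e^{-2f(2+\eta)}-e^{-f(4-\eta)}\le\eta f(4-\eta)$. As $f$ is bounded, this implies $f(4-\eta)\le2(1+C\eta)f(2+\eta)$.

Put $\beta_\ell=f(2+\eta)/(2+\eta)\in(0,3]$. The chord of $f$ over $[2+\eta,4-\eta]$ has slope between $\beta_\ell$ and $(1+C\eta)\beta_\ell$. By convexity, on $[0,4-\eta]$ the graph of $f$ lies between the line containing this chord and the line $a\mapsto\beta_\ell a$. Hence
\begin{align}\label{eq:linear}
|f(a)-\beta_\ell a|\le C\eta\beta_\ell,\qquad a\in[0,3].
\end{align}
Together with \eqref{eq:window}, this proves the inequality in \eqref{eq:power}.

\textbf{The slope is not too small.} Let $s=e^{-1/k}$. The four inputs $\sqrt s\,e_0\pm\sqrt{1-s}\,e_j$, $j=1,2$, form a square. Its sides have $a=1$. Its diagonals have correlation $2s-1=s^2(1-(e^{1/k}-1)^2)$, which corresponds to some $a'\in[2+1/k,5/2]$.

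For any four points in Euclidean space, the squared diagonals sum to at most the sum of the squared sides. Apply this to the images in layer $\ell$, in a realization where the event in \eqref{eq:window} holds for all six pairs. We obtain
\[
1-e^{-f(a'-\eta)}\le2\big(1-e^{-f(1+\eta)}\big).
\]
By \eqref{eq:linear} and $y-y^2/2\le1-e^{-y}\le y$, this gives
\[
\beta_\ell(2+1/k-C\eta)-C\beta_\ell^2\le2\beta_\ell(1+C\eta).
\]
Thus $\beta_\ell\ge c/k$, and \eqref{eq:power} is established.

\textbf{Ratios of slopes are almost integers.} Let $\ell'<\ell$, let $Y$ have PGF $F=F_{\ell',\ell}$, and now put $s=e^{-\beta_{\ell'}}$. For $a=1,2$, Jensen's inequality and \eqref{eq:power} give
\[
\EE_a\big[|\rho_{\ell'}-s^a|+|F(\rho_{\ell'})-e^{-a\beta_\ell}|\big]\le C\eta .
\]
So there is a point within $C\eta$ of $s^a$ at which $F$ is within $C\eta$ of $e^{-a\beta_\ell}$. Convexity gives $F'(y)\le1/(1-y)$ on $[0,1)$, and $s^a\in[e^{-6},1-c/k]$. Hence $|F(s^a)-e^{-a\beta_\ell}|\le Ck\eta$, and
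\[
\EE(s^Y-e^{-\beta_\ell})^2=F(s^2)-2e^{-\beta_\ell}F(s)+e^{-2\beta_\ell}\le Ck\eta .
\]
On the other hand, $|s^Y-e^{-\beta_\ell}|\ge\frac ck\min(1,|Y-\beta_\ell/\beta_{\ell'}|)$. Let $q(\ell',\ell)$ be an integer nearest to $\beta_\ell/\beta_{\ell'}$. It follows that
\begin{align}\label{eq:integer}
|\beta_\ell/\beta_{\ell'}-q(\ell',\ell)|\le Ck^{-3/2},\qquad\PP\big(Y\ne q(\ell',\ell)\big)\le Ck^{-3}.
\end{align}

\textbf{Factorization.} Put $q_\ell=q(\ell-1,\ell)$, $n_\ell=q(0,\ell)$ and $n_0=1$. All ratios of slopes are at most $Ck$. So \eqref{eq:integer} gives $|n_\ell-q_\ell n_{\ell-1}|\le Ck^{-1/2}<1$. Both terms are integers, so $n_\ell=q_\ell n_{\ell-1}$ exactly, and no error accumulates over the layers. Since $n_L=k$, we conclude that $q_1\cdots q_L=k$.
\end{proof}

\subsubsection{A single layer}

Let $X_q$ have density $h_q^2\phi$. By \eqref{eq:hermite}, $\EE X_q^{2p}$ is a sum over the $\binom{2p}p$ walks with $2p$ steps $\pm1$ from $q$ back to $q$. A step between $j-1$ and $j$ has weight $\sqrt j$, and walks that go below zero have weight zero. Hence
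\begin{align}\label{eq:moments}
\binom{2p}p(q-p)_+^p\le\EE X_q^{2p}\le\binom{2p}p(q+p)^p .
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
By enlarging $C$, we may assume that $q$ is large. Let $p=\lceil\sqrt q\rceil$ and $T^{2p}=\frac12\EE X_q^{2p}$. By \eqref{eq:moments}, $T^2\ge4q-C\sqrt q\log(2q)$ and $\EE X_q^{4p}\le Cp\,(\EE X_q^{2p})^2$. The Paley-Zygmund inequality gives $\pi_T:=\PP(|X_q|>T)\ge c/\sqrt q$.

Let $g_i$, $b_i$ and $x_i$ be the pre-activation, label and output of neuron $i$. Let $u$ be the normalized output of the layer, and put $v_i=\EE[u_i\mid g_i,b_i]$. We claim that
\begin{align}\label{eq:half}
\sum_i\EE v_i^2\ge\frac12 .
\end{align}
Let $x'$ be an independent copy of $x$. Let $u^{[i]}$ be the normalization of the vector that takes coordinate $i$ from $x$ and all other coordinates from $x'$. Then $\EE v_i^2=\EE[u_iu^{[i]}_i]$. Unless $x=x'=0$, we have
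\[
u_iu_i^{[i]}\ge\frac{x_i^2}{\|x\|^2+\|x'\|^2}.
\]
If $x=x'=0$, then $\sum_iu_iu_i^{[i]}=1$. Summing over $i$ and using the symmetry between $x$ and $x'$ proves \eqref{eq:half}.

By hypothesis and the proof of Lemma~\ref{lem:duality}, $\EE\|u-\Pi_qu\|^2\le\gamma:=c_0/\sqrt q$. The conditional expectation of $\Pi_qu_i$ given $(g_i,b_i)$ has the form $\alpha_i(b_i)h_q(g_i)$. Therefore $\sum_i\EE(v_i-\alpha_ih_q(g_i))^2\le\gamma$. With \eqref{eq:half} and $c_0$ small, this gives $\sum_i\EE\alpha_i^2\ge1/4$.

Now restrict the $i$-th term to the event $|g_i|>T$, and use $|v_i|\le1$. The triangle inequality yields
\[
\tfrac12\sqrt{\pi_T}\le\sqrt{m\,\PP(|g_1|>T)}+\sqrt\gamma\le\sqrt{me^{-T^2/2}}+\sqrt\gamma .
\]
For small $c_0$ we have $\gamma\le\pi_T/16$. Hence $m\ge\pi_Te^{T^2/2}/16$, which is the claim.
\end{proof}

\subsubsection{Optimal width}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
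\textbf{Lower bound.} By enlarging $C$, we may assume that $Q$, and hence $k$, is large. By Lemma~\ref{lem:rigid}, some layer gives mass at least $1-Ck^{-3}$ to an integer $q$ with $Q\le q\le k$. Apply Lemma~\ref{lem:layer}, whose bound is increasing in $q$ for large $q$.

\textbf{Upper bound.} Take an optimal factorization of $k$ and discard the factors equal to $1$. For each remaining factor $q$, use a layer with activation $h_q$. Let $\delta=c\epsilon/k$ and $r=\log(1/\delta)$. Put $p=\lceil\sqrt{qr}+r\rceil$ and $T^2=4(q+p)e^{2r/p}$. Then $T^2\le4q+C(\sqrt{qr}+r)$. By \eqref{eq:moments} and Markov's inequality, $\PP(|X_q|>T)\le\delta^2$.

Let $\tilde h=h_q\one_{[-T,T]}$. We have $\EE|h_q(g)h_q(g')-\tilde h(g)\tilde h(g')|\le2\delta$. By \eqref{eq:hermite}, we also have $\EE[\tilde h(g)^2\tilde h(g')^2]\le e^{T^2/2}$. So $m=\lceil e^{T^2/2}/\delta^2\rceil$ neurons give $\EE|\widehat K-\rho^q|\le5\delta$. By Remark~\ref{rmk:norm}, the layer $15\delta$-realizes $\rho^q$.

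The errors $\epsilon_\ell=\EE|\rho_\ell-\rho_0^{q_1\cdots q_\ell}|$ satisfy $\epsilon_\ell\le15\delta+q_\ell\epsilon_{\ell-1}$. Every $q_\ell$ is at least $2$, so the final error is at most $15\delta k\le\epsilon$. Since $r\le C\log(1/\epsilon)$, the widths satisfy the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hierarchy}]
For a prime $q$, we have $Q_L(q^j)=q^{\lceil j/L\rceil}$. By Theorem~\ref{thm:hierarchy} with $\epsilon=k^{-20}$, we have $\log m_L\sim2Q$ when $Q/\log k\to\infty$. The theorem also shows that $\log m_L=O(\log k)$ if and only if $Q=O(\log k)$. All three statements follow.
\end{proof}

\end{document}
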